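# The Optimal Inherent Privacy of Exact Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized optimization algorithm is inherently private if it reaches the exact optimum and protects the agents' data from an adversary who reads every message, without pre-shared keys or hardness assumptions. We determine how much inherent privacy is possible. Leakage is measured by the largest fraction of variance that the entire infinite transcript removes from any function of the data. For every prior, we show that the least leakage is governed by a quantile of one information density, which measures the dependence between the agents' data. The upper and lower bounds cover all algorithms, and their constants do not depend on the prior, the dimension, or the objective functions. Arbitrarily small leakage and failure probability are attainable exactly when the prior is singular across every cut of the network. For priors with independent coordinates, we attain the optimal leakage exponent on typical data while honest-but-curious minorities learn asymptotically nothing beyond the optimum. For decentralized estimation, the results give a rank criterion and an explicit exponent.

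## I. Introduction

In decentralized optimization, agents minimize a sum of private objective functions by exchanging messages with their neighbors. The raw data stay on each device, but they can often be reconstructed from the messages [2].

The usual defenses each have a cost. Differential privacy gives up accuracy [3], and encryption needs keys or computational assumptions. Correlated masks preserve accuracy but need links that the adversary cannot read [4].

Wang and Poor [1] proposed to avoid these costs by multiplying gradients by private random stepsizes. They proved exact convergence and bounded from below the mean squared error of estimating one gradient from one masked copy. An eavesdropper, however, sees infinitely many related messages. This leaves the central question open: over a whole run, how much can any exact algorithm hide?

For independent data, the impossibility of key agreement by public discussion [5] rules out strong privacy; see also [6]. But agents that learn a common model have dependent data. We show that this dependence is precisely the resource that determines inherent privacy.

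Two lines of information theory are closest to this work. Csiszár and Narayan [7] found the secret-key capacity of memoryless sources, and Chan and Zheng [8] expressed it as a minimum over partitions. Tyagi, Narayan, and Gupta [9] showed that computing a function with vanishing mutual-information leakage requires its entropy not to exceed this capacity. A real-valued optimum has infinite entropy. In the second line, Li and El Gamal [10] showed that a short key can make the maximal correlation between a message and its ciphertext small; see [11] for a recent application. Their cipher has one sender and a given key that is independent of the message. Here the communication is interactive, and every shared secret must come from the data being protected.

The main contributions are as follows:

1. We characterize the least leakage of exact optimization for every prior (Theorem 3), and the priors for which it vanishes (Corollary 1).
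2. We attain this bound by a transformation that reproduces the iterates of any given algorithm, including that of [1]. A conservation law shows that privacy survives even when the agents fail to agree on a secret (Theorem 2).
3. For product priors, we protect against both adversaries considered in [1] with one algorithm, at no loss in the exponent (Theorem 4).

Sec. II formulates the problem and Sec. III gives the first algorithm. Sec. IV proves convergence. Sec. V treats eavesdroppers, and Sec. VI treats both adversaries. Sec. VII applies the results to estimation, and Sec. VIII concludes.

**Notation:** We write $[m]=\{1,\dots,m\}$, $X_S=(X_i)_{i\in S}$, and $P_S$ for the law of $X_S$. Logarithms are natural. The symbol $\mathcal P$ denotes a partition of $[m]$ into at least two blocks, and $Q_{\mathcal P}=\bigotimes_{B\in\mathcal P}P_B$.

## II. Problem Formulation

A network of $m\ge2$ agents solves
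$$\min_{x\in\mathbb R^d}\ \frac1m\sum_{i=1}^m f_i(x).\tag{1}$$
The function $f_i$ is determined by the data $X_i$ of agent $i$. These take values in a standard Borel space, so $X_i$ may be a dataset or an infinite sample stream.

**Assumption 1.** The law $P$ of $X=(X_1,\dots,X_m)$ is public. Problem (1) has a unique solution $x^*=x^*(X)$, which is measurable and whose law has no atoms.

**Assumption 2.** The communication graph is undirected and connected.

In an *algorithm*, the agents have private coins that are independent of each other and of $X$. They send real numbers according to a fixed, possibly infinite, schedule. Each message is a measurable function of the sender's data, coins, and received messages. The output $Y_i$ of agent $i$, such as the limit of its iterates, is a measurable function of the same information. The algorithm *fails* unless $Y_1=\dots=Y_m=x^*$.

As in [1], we consider two separate adversaries:

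- An *eavesdropper* sees the sequence $\Pi$ of all messages and has no data of its own.
- An *honest-but-curious coalition* follows the algorithm and pools its members' data, coins, and received messages.

**Definition 1.** The *leakage* of an algorithm is
$$\varepsilon=\sup_\phi\frac{\operatorname{Var}\big(\mathbb E[\phi(X)\mid\Pi]\big)}{\operatorname{Var}\phi(X)},$$
where $\phi$ ranges over functions of finite positive variance. We write $\varepsilon^*(\eta)$ for the infimum of $\varepsilon$ over algorithms that fail with probability at most $\eta$.

Thus $\varepsilon$ is the squared maximal correlation of $X$ and $\Pi$. Every estimator of every feature satisfies
$$\mathbb E\big[(\phi(X)-\hat\phi(\Pi))^2\big]\ge(1-\varepsilon)\operatorname{Var}\phi(X).$$
This is the error criterion of [1], applied to all features and to the whole run.

The results are expressed through the random variable
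$$\iota=\min_{\mathcal P}\frac1{|\mathcal P|-1}\log\frac{dP}{dQ_{\mathcal P}}(X),\tag{2}$$
where the density is $+\infty$ on the singular part of $P$. This is a pointwise form of the partition formula of [7], [8].

Relaying messages tells the eavesdropper nothing new. In Secs. III–V we may therefore assume that every agent hears every message.

## III. An Inherently Privacy-Preserving Algorithm

The messages of the algorithm in [1] disclose their common limit $x^*$, so its leakage is $1$. Agreeing on a key and then encrypting meets three difficulties. A finite key must cover infinitely many messages. The agreement phase itself exposes features of the data. Finally, disagreement may be far more likely than the target leakage, so it must also stay hidden.

Fix a *base algorithm* that fails with probability zero. One example is that of [1], under its convergence conditions. Another, always available, broadcasts all the data. We include the coins of the base algorithm in the $X_i$. This does not change $\iota$, and it makes every base gradient and iterate a feature $\phi(X)$.

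Choose finite-valued statistics $Z_i=Z_i(X_i)$ and integers $L\ge1$, $G\ge2$. Put $L_k=LG^{4(m-k)}$.

**Algorithm 1.**

*Step 1 (lists).* For $k=1,\dots,m$, let $\nu_k$ be the law of $Z_k$ given the earlier lists $A_{<k}$. Agent $k$ publishes a list $A_k$ of length $L_k$. It contains $Z_k$ at a private uniform position $J_k$, and independent decoys drawn from $\nu_k$ elsewhere. Write $A=(A_k)_k$ and $J=(J_k)_k$.

*Step 2 (multipliers).* Agent $i$ maximizes $\mathbb P(J=j\mid A)$ over tuples with $j_i=J_i$, breaking ties by a fixed rule. Let $\hat K_i\in[L]$ be the last coordinate of the maximizer. Call $k$ *heavy* for agent $i$ if $\mathbb P(\hat K_i=k\mid A)>G/L$. If $\hat K_i$ is heavy, the agent draws $K_i$ uniformly from $[L]$. Otherwise it sets $K_i=\hat K_i$. Hence
$$\mathbb P(K_i=k\mid A)\le(G+1)/L\quad\text{for all }i,k.\tag{3}$$

*Step 3 (masked iterations).* Let $\mathcal F_t$ be generated by $A$ and the first $t$ transmissions of this step. At time $t$, the sender $i$ computes its base message $v_t$ from $X_i$ and its own reading of the earlier messages. Let $\Phi_t(\cdot\mid k)$ be the distribution function of $v_t$ given $\mathcal F_{t-1}$ and $K_i=k$. It is computed under the law of Algorithm 1 itself, and fixed arbitrarily when $k$ has conditional probability zero.

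The sender draws $U_t$ uniformly between $\Phi_t(v_t^-\mid K_i)$ and $\Phi_t(v_t\mid K_i)$, and an independent uniform $R_t\in[0,1)$. It transmits $R_t$ and
$$C_t=U_t+K_iR_t\pmod 1.$$
Each agent $j$ reads the message as $\Phi_t^{-1}\big((C_t-K_jR_t)\bmod1\mid K_j\big)$ and updates as in the base algorithm.

**Remark 1.** Decoy lists were used for two-party key agreement by Li and Anantharam [12]. Making a message uniform before masking it is the idea of honey encryption [13], and the mask is a continuous version of one used by Dodis and Smith [14].

## IV. Convergence Analysis

We first prove a deterministic lemma, which is also used in Sec. VI. It is an approximate version of the submodular merging argument behind the partition formula [8].

**Lemma 1.** Let $s>0$ and $\ell_k=\ell+4(m-k)s$. Suppose a real function $u$ on the nonempty subsets of $[m]$ satisfies:

(a) $\big|\ell_k+\max_{S:\max S=k}u(S)\big|\le s$ for every $k$;

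(b) $u(S\cup T)+u(S\cap T)\ge u(S)+u(T)-s$ whenever $S\cap T\ne\emptyset$;

(c) $u([m])\ge\sum_{B\in\mathcal P}u(B)+(|\mathcal P|-1)(\ell_1+2s)$ for every $\mathcal P$.

Then $u([m])\ge u(S)+s$ for every nonempty proper subset $S$.

*Proof.* We grow a family $\mathcal Q$ of disjoint sets from $\{S\}$ until it covers $[m]$. In each round, let $k$ be the largest uncovered index, put $\tau=\ell_k+2s$, and consider
$$\Psi=\sum_{B\in\mathcal Q}u(B)+(|\mathcal Q|-1)\tau .$$
Initially $\Psi=u(S)$. Between rounds $\tau$ increases, which cannot decrease $\Psi$.

Insert a set $S_k$ attaining the maximum in (a). This raises $\Psi$ by $u(S_k)+\tau\ge s$. Then merge the inserted set successively with each old set $B$ that meets $S_k$. The intersection in such a merge is $S_k\cap B$, a nonempty subset of $[k-1]$. By (a),
$$u(S_k\cap B)\le s-\ell_{k-1}=-\tau-s.$$
By (b), the merge raises the sum in $\Psi$ by at least $\tau$, while $|\mathcal Q|$ falls by one. So $\Psi$ does not decrease.

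There is at least one round, so finally $\Psi\ge u(S)+s$. Since $\tau\le\ell_1+2s$, condition (c) gives $\Psi\le u([m])$. If only one block remains, this last inequality is an equality. ∎

**Theorem 1.** Let $\iota_Z$ be (2) computed for $Z=(Z_i)_i$. Except with probability
$$\mathbb P\big(\iota_Z<\log L+(4m-2)\log G\big)+3\cdot8^m/G,$$
Algorithm 1 reproduces all iterates of the base algorithm. In particular, all agents then reach $x^*$.

*Proof.* If all $K_i$ are equal, Lemma 3 in the appendix and induction on $t$ show that all readings are correct almost surely. It suffices to show that all $K_i$ equal $J_m$.

*Part I: The posterior of the positions.* Given $A_{<k}$, the list $A_k$ is i.i.d. with law $\nu_k$ and independent of $J_k$. Thus $J_k$ is uniform given $A_{\le k}$.

Let $p$ denote the mass function of $Z$ and of its marginals. Put $c_l(z)=1/(L_l\nu_l(z))$, with value $0$ if $\nu_l(z)=0$. Bayes' rule gives
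$$\mathbb P(J_{\le k}=j\mid A_{\le k})=p\big(A_1(j_1),\dots,A_k(j_k)\big)\prod_{l\le k}c_l(A_l(j_l)).\tag{4}$$
For nonempty $S\subseteq[k]$, let $W_k(S)$ be the total mass (4) of the tuples that agree with $J_{\le k}$ exactly on $S$. Define
$$\Gamma(S)=p(Z_S)\prod_{l\in S}c_l(Z_l),$$
which is positive almost surely. Note that $W_m([m])=\Gamma([m])$.

*Part II: Three moment bounds.* We claim that each of
$$\frac{W_k(S)}{\Gamma(S)},\qquad L_{\max S}\,\Gamma(S),\qquad\frac{\Gamma(S)\Gamma(T)}{\Gamma(S\cup T)\Gamma(S\cap T)}\quad(S\cap T\neq\emptyset)\tag{5}$$
has expectation at most $1$. Let $N_l(z)$ count the entries of $A_l$ equal to $z$, and let $N_l'(z)$ count only the decoys among them.

With $S'=[k]\setminus S$, the first variable equals
$$\sum_{z_{S'}}p(z_{S'}\mid Z_S)\prod_{l\in S'}N_l'(z_l)c_l(z_l).$$
We have $\mathbb E[N_l'(z)c_l(z)\mid Z,J,A_{<l}]\le1$. Integrating the factors from last to first proves the bound.

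For the second, let $k=\max S$. Given $A_{\le k}$, each value of $J_S$ has probability at most $1/L_k$. Therefore
$$\mathbb E[L_k\Gamma(S)\mid A_{\le k}]\le\sum_{z_S}p(z_S)\prod_{l\in S}N_l(z_l)c_l(z_l).$$
Since $\mathbb E[N_l(z)c_l(z)\mid A_{<l}]\le1$, the same integration applies.

In the third variable the factors $c_l$ cancel. Its expectation is at most $\sum_{z_{S\cup T}}p(z_S)\,p(z_{T\setminus S}\mid z_{S\cap T})=1$.

*Part III: Decoding.* There are at most $2^{m+1}+2^m+4^m\le2\cdot4^m$ variables in (5). By Markov's inequality, all are at most $G/2^m$ except with probability $2\cdot8^m/G$. Assume this, and assume $\iota_Z\ge\log L+(4m-2)\log G$.

We apply Lemma 1 with $u=\log\Gamma$, $s=\log G$, and $\ell_k=\log L_k$. The second bound gives $u(S)\le s-\ell_{\max S}$. Since $\sum_{S:\max S=k}W_k(S)=1/L_k$, the first bound gives a set with $\max S=k$ and $\Gamma(S)\ge1/(GL_k)$. This proves (a). The third bound gives (b). Condition (c) follows from
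$$\frac{\Gamma([m])}{\prod_{B\in\mathcal P}\Gamma(B)}=\frac{p(Z)}{\prod_{B\in\mathcal P}p(Z_B)}\ge e^{(|\mathcal P|-1)\iota_Z}.$$

Hence $\Gamma(S)\le\Gamma([m])/G$ for all nonempty proper $S$. For each agent $i$,
$$\sum_{S\ni i,\ S\ne[m]}W_m(S)\le2^{m-1}\cdot\frac G{2^m}\cdot\frac{\Gamma([m])}G=\frac{W_m([m])}2 .$$
So $J$ is the unique maximizer in Step 2, and $\hat K_i=J_m$.

Each agent has at most $L/G$ heavy values, and $J_m$ is uniform given $A$. Thus $J_m$ is heavy for some agent with probability at most $m/G\le8^m/G$. ∎

**Remark 2.** Since the iterates are reproduced, the convergence speed of the base algorithm is preserved on the success event. Convexity plays no role. On a broadcast channel, each transmitted number is replaced by two.

## V. Privacy Analysis Against Eavesdroppers

The next bound is unconditional. It includes the runs in which the multipliers disagree.

**Theorem 2.** The leakage of Algorithm 1 is at most $4mG/L$.

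*Proof.* By density, it suffices to treat bounded $\phi=\phi(X)$ with mean $0$ and variance $1$. Put $V_t=\mathbb E\big[(\mathbb E[\phi\mid\mathcal F_t])^2\big]$.

*Part I: The lists.* Condition on $A_{<k}$ and let $\psi(z)=\mathbb E[\phi\mid A_{<k},Z_k=z]$. The decoys and $J_k$ are then independent of $X$, and $J_k$ is uniform given $A_k$. Hence
$$\mathbb E[\phi\mid A_{\le k}]=\frac1{L_k}\sum_{j=1}^{L_k}\psi(A_k(j)).$$
The entries are i.i.d., so this average has conditional variance at most $\operatorname{Var}(\phi\mid A_{<k})/L_k$. Summing the martingale increments gives $V_0\le\sum_k1/L_k\le2/L$.

*Part II: A conservation law.* Let $\mathbf K=(K_i)_i$. Write $\mathbf k\,\#\,\mathbf k'$ if the two vectors differ in every coordinate. For bounded functions $a,b$ of $X$, define
$$B_t(a,b)=\mathbb E\sum_{\mathbf k\#\mathbf k'}\mathbb E[a\mathbf 1_{\mathbf K=\mathbf k}\mid\mathcal F_t]\;\mathbb E[b\mathbf 1_{\mathbf K=\mathbf k'}\mid\mathcal F_t].$$
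We show that $B_t(a,b)$ does not depend on $t$.

Condition on $\mathcal F_{t-1}$, let $i$ be the sender, and compute modulo $1$. By Lemma 3, $U_t$ is uniform and independent of $K_i$. So $(R_t,C_t)$ is uniform on $[0,1)^2$.

Put $\alpha=a\mathbf 1_{\mathbf K=\mathbf k}$ and $\psi_\alpha(y)=\mathbb E[\alpha\mid U_t=y]$. Since $R_t$ is independent of $(\alpha,U_t)$, every bounded $g$ satisfies
$$\mathbb E[\alpha\, g(R_t,C_t)]=\iint\psi_\alpha(y)\,g(r,y+k_ir)\,dy\,dr=\iint\psi_\alpha(c-k_ir)\,g(r,c)\,dc\,dr .$$
Therefore $\mathbb E[\alpha\mid\mathcal F_t]=\psi_\alpha(C_t-k_iR_t)$. Likewise, the second factor in $B_t$ is a function of $C_t-k_i'R_t$.

These two arguments are independent, because $k_i-k_i'$ is a nonzero integer. The conditional mean of the product is thus the product of the conditional means. This proves $B_t=B_{t-1}$.

*Part III: The whole run.* Let $(X',\mathbf K')$ be a conditionally independent copy of $(X,\mathbf K)$ given $\mathcal F_t$. Let $\mathcal E$ be the event that $K_i=K_i'$ for some $i$. Then
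$$V_t=B_t(\phi,\phi)+\mathbb E[\phi(X)\phi(X')\mathbf 1_{\mathcal E}].$$
By symmetry and Cauchy–Schwarz, the last term is bounded in absolute value by
$$\Delta=\mathbb E[\phi(X)^2\mathbf 1_{\mathcal E}]=1-B_t(\phi^2,1).$$
By Part II, $\Delta$ does not depend on $t$. At $t=0$, (3) gives $\Delta\le m(G+1)/L$. Consequently
$$V_t\le B_0(\phi,\phi)+\Delta\le V_0+2\Delta\le4mG/L .$$
Martingale convergence extends this bound to $\Pi$. ∎

We now turn to arbitrary algorithms. The comparison with $Q_{\mathcal P}$ below follows the method of Tyagi and Watanabe [15].

**Lemma 2.** Suppose an algorithm fails with probability at most $\eta$.

(i) For $h\in\mathbb R$ and $\gamma\in(0,1)$, the eavesdropper can form a set $\Lambda(\Pi)$ of at most $m^{2m}e^h/\gamma$ points with
$$\mathbb P(x^*\in\Lambda)\ge\mathbb P(\iota\le h)-\eta-\gamma .$$

(ii) If a set $\Lambda(\Pi)$ of at most $N$ points contains $x^*$ with probability at least $\beta>0$, then $\varepsilon\ge\beta^2/N$.

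*Proof.* (i) Fix $\mathcal P$ with $r$ blocks, and run the algorithm on data drawn from $Q_{\mathcal P}$. The data and coins of different blocks are initially independent. Each message is a function of one block and the earlier messages, so the blocks remain conditionally independent given each finite transcript. By martingale convergence, this also holds given $\Pi$.

Choose one agent in each block $B$, and let $\pi_B(y)$ be the conditional probability, given $\Pi$, that it outputs $y$. Put $g(y)=\prod_B\pi_B(y)^{1/r}$. The AM–GM inequality gives $\sum_yg(y)\le1$. With $M=m^me^h/\gamma$, the set
$$\Lambda_{\mathcal P}=\{y:g(y)\ge1/M\}$$
has at most $M$ points.

Independent variables can agree with positive probability only at atoms. So, given $\Pi$, the chosen agents agree on a point outside $\Lambda_{\mathcal P}$ with probability
$$\sum_{y\notin\Lambda_{\mathcal P}}g(y)^r\le M^{-(r-1)}.$$
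Under $P$, the intersection of this event with $\{dP/dQ_{\mathcal P}\le e^{(r-1)h}\}$ therefore has probability at most $(e^h/M)^{r-1}\le\gamma/m^m$.

Let $\Lambda$ be the union of the $\Lambda_{\mathcal P}$ over the at most $m^m$ partitions. If $\iota\le h$, the algorithm succeeds, and $x^*\notin\Lambda$, then one of these intersections occurs. This proves (i).

(ii) Since $x^*$ has no atoms, we can split $\mathbb R^d$ into finitely many cells $O$, each of probability at most $\delta$. Give the cells independent random signs, and let $\phi$ be the sign of the cell containing $x^*$. Then $\operatorname{Var}\phi\le1$. Averaged over the signs, $\operatorname{Var}(\mathbb E[\phi\mid\Pi])$ equals
$$\mathbb E\sum_O\mathbb P(x^*\in O\mid\Pi)^2-\sum_O\mathbb P(x^*\in O)^2\ \ge\ \frac{\beta^2}N-\delta .$$
The inequality uses Cauchy–Schwarz on the at most $N$ cells meeting $\Lambda$, followed by Jensen's inequality. Let $\delta\to0$. ∎

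**Theorem 3.** Under Assumptions 1 and 2, the following hold for all $\eta,\gamma\in(0,1)$ and $h\in\mathbb R$:
$$\mathbb P(\iota\le h)\le\eta-\gamma\quad\Longrightarrow\quad\varepsilon^*(\eta)\le\Big(\frac{8^{m+1}}\gamma\Big)^{4m}e^{-h},$$
$$\mathbb P(\iota\le h)\ge\eta+\gamma\quad\Longrightarrow\quad\varepsilon^*(\eta)\ge\frac{\gamma^3}{8m^{2m}}\,e^{-h}.$$
Thus $\log(1/\varepsilon^*(\eta))$ lies between the $(\eta-\gamma)$- and $(\eta+\gamma)$-quantiles of $\iota$, up to an additive $O(m^2+m\log(1/\gamma))$.

*Proof.* The lower bound follows from Lemma 2 with $\gamma/2$ in place of $\gamma$.

For the upper bound, take increasing finite quantizations that generate each agent's Borel $\sigma$-field. By Lemma 4, $\iota_Z\to\iota$ almost surely. So some $Z$ satisfies $\mathbb P(\iota_Z\le h)\le\eta-\gamma/2$.

Put $G=\lfloor8^{m+1}/\gamma\rfloor$, so that $3\cdot8^m/G\le\gamma/2$ and $G\ge8m$. If $e^h<G^{4m}$, the bound exceeds $1$ and the base algorithm suffices. Otherwise take $L=\lfloor e^hG^{2-4m}\rfloor$. By Theorem 1, the failure probability is at most $\eta$. By Theorem 2, the leakage is at most $8mG^{4m-1}e^{-h}\le G^{4m}e^{-h}$. ∎

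**Corollary 1.**

(i) $\varepsilon^*(\eta)=0$ for all $\eta\in(0,1)$ if and only if $P$ is singular with respect to $P_S\otimes P_{S^c}$ for every nonempty proper $S$.

(ii) If $P$ and some such $P_S\otimes P_{S^c}$ have the same null sets, then every algorithm that fails with probability zero discloses $x^*$. Hence $\varepsilon^*(0)=1$.

*Proof.* (i) By Theorem 3, the first condition says that $\iota=\infty$ almost surely, that is, $P\perp Q_{\mathcal P}$ for all $\mathcal P$. It remains to show that two-block partitions suffice.

Each $Q_{\mathcal P}$ is a product $\mu\otimes\mu'$ across some cut $(S,S^c)$. Take the Lebesgue decompositions of $\mu$ and $\mu'$ with respect to $P_S$ and $P_{S^c}$. The product of the absolutely continuous parts is dominated by $P_S\otimes P_{S^c}$, so it is singular to $P$. The other terms are carried by $P$-null sets.

(ii) The outputs also agree almost surely under $P_S\otimes P_{S^c}$. Under that law, outputs on opposite sides are conditionally independent given $\Pi$. Their common value is therefore a function of $\Pi$, and the same identity holds under $P$. ∎

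**Remark 3.** Small leakage also gives indistinguishability, as in [10]. Run the algorithm on any prior $P'\le e^bP$ and take $\phi=dP'/dP$. Definition 1 shows that the $\chi^2$-divergence between the two transcript laws is at most $e^b\varepsilon$.

## VI. Privacy Analysis Against Both Adversaries

Algorithm 1 lets every agent decode $Z$, so it does not protect against honest-but-curious agents. We now give an algorithm that does.

**Assumption 3.** The data consist of $d$ i.i.d. coordinates with law $P_0$, and agent $i$ holds the $i$th component of each. The relative entropies
$$D_S=D\Big(P_{0,S}\,\Big\|\bigotimes_{i\in S}P_{0,i}\Big)$$
are finite.

By the law of large numbers, $\iota/d$ converges in probability to
$$I^*=\min_{\mathcal P}\frac{D_{[m]}-\sum_{B\in\mathcal P}D_B}{|\mathcal P|-1}.$$
Theorem 3 then gives $\varepsilon^*(\eta)=e^{-dI^*+o(d)}$ for every $\eta\in(0,1)$.

**Theorem 4.** Under Assumptions 1–3, let $0<a<I^*$ and $q<m/2$, and let the graph be $(q+1)$-vertex-connected. There are algorithms and sets $\mathcal T$ with $P(\mathcal T)\to1$ such that, as $d\to\infty$:

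1. The failure probability tends to $0$.
2. The view of any coalition $\mathcal C$ of at most $q$ agents can be simulated from $(X_{\mathcal C},x^*)$. The total variation error, jointly with $X$, tends to $0$.
3. The leakage, computed conditionally on $X\in\mathcal T$, is eventually at most $e^{-da}$.

For $a>I^*$, no algorithms and sets with $P(\mathcal T)\to1$ satisfy both 1 and 3.

*Proof.* The idea is that the network answers every entry of every decoy list, and each agent privately keeps the answer to its true entry.

*Part I: Construction.* Choose $\ell,s>0$ with $a<\ell-s$ and $\ell+(4m-2)s\le I^*$. With $\ell_k$ as in Lemma 1, define recursively
$$\rho_k=\ell_k+\max_{S:\max S=k}\Big(D_S-\sum_{j\in S\setminus\{k\}}\rho_j\Big),\qquad u(S)=D_S-\sum_{j\in S}\rho_j .$$
Taking $S=\{k\}$ shows $\rho_k>0$. Condition (a) of Lemma 1 holds by construction. Condition (b) holds because $D_{S\cup T}+D_{S\cap T}-D_S-D_T$ is a conditional mutual information. Condition (c) follows from the definition of $I^*$. Hence, for nonempty $S$,
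$$u(S)\le-\ell,\qquad\text{and}\qquad u(S)\le u([m])-s\ \text{ if }S\ne[m].\tag{6}$$

Let $Q=\bigotimes_iP_i$, and let $e^{\tau_S}$ be the density of $P_S$ with respect to $\bigotimes_{i\in S}P_i$. Define
$$\mathcal T=\{|\tau_S-dD_S|\le ds/3\text{ for all nonempty }S\}.$$
The law of large numbers gives $P(\mathcal T)\to1$.

Agent $i$ privately forms a list $A_i$ of length $L_i=\lceil e^{d\rho_i}\rceil$. It contains $X_i$ at a uniform position $J_i$ and independent decoys from $P_i$ elsewhere. Call an index tuple $j$ *plausible* if
$$A(j)=(A_1(j_1),\dots,A_m(j_m))\in\mathcal T.$$
Define a table as follows. If exactly one plausible tuple $j$ has $j_i=k$, set $y_i(k)=x^*(A(j))$. Otherwise set $y_i(k)=0$.

At stage $n=1,2,\dots$, consider this table clipped to $[-n,n]^d$ and rounded to precision $2^{-n}$. It is a finite-valued function of $A$. By martingale convergence, it agrees with some function $g_n$ of finite quantizations of the individual lists, except with probability $2^{-n}e^{-d}$.

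The agents compute $g_n$ by Lemma 5, using fresh coins. Agent $i$ receives only its own row and takes entry $J_i$ as its $n$th iterate. All messages depend only on $A$ and the fresh coins.

*Part II: Convergence.* A tuple that agrees with $J$ exactly on a nonempty proper set $S$ has data law $P_S\otimes\bigotimes_{j\notin S}P_j$. It is plausible with probability
$$\mathbb E_P\big[e^{\tau_S-\tau_{[m]}}\mathbf 1_{\mathcal T}\big]\le e^{d(D_S-D_{[m]}+2s/3)} .$$
There are at most $\exp(d\sum_{j\notin S}\rho_j)$ such tuples. By (6), the expected number of plausible ones is at most $e^{-ds/3}$.

Let $\mathcal G$ be the event that $J$ is plausible, no other plausible tuple shares a position with $J$, and every $g_n$ is correct. Then
$$\mathbb P(\mathcal G^c)\le P(\mathcal T^c)+2^me^{-ds/3}+e^{-d}\to0 .\tag{7}$$
On $\mathcal G$ we have $y_i(J_i)=x^*$ for all $i$, which proves 1.

*Part III: Coalitions.* On $\mathcal G$, the table entries at decoy positions are determined by the decoys alone. The entries at true positions equal $x^*$. The decoys and positions are independent of $X$.

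A simulator can therefore draw all decoys and positions, build this table from $x^*$, and complete the coalition's lists from $X_{\mathcal C}$. It then generates each stage by Lemma 5. Coupling it with the real run bounds its error by (7). This proves 2.

*Part IV: The eavesdropper.* It suffices to bound the leakage of $A$. We use a second-moment soft-covering argument (cf. [16]). Primes refer to the prior $P'=P(\cdot\mid\mathcal T)$. Put $w=dP'/dQ$. For large $d$, its marginal densities satisfy $w_S\le2e^{d(D_S+s/3)}$.

For a function $g$, let $\bar g$ be the average of $g(A(j))$ over all tuples. Let the subscript $0$ refer to lists made entirely of decoys. Under $P'$, the lists have density $\bar w$ with respect to that law, and
$$\mathbb E'[\phi\mid A]=\overline{w\phi}/\bar w .$$

For all-decoy lists, two terms of $\overline{w\phi}$ whose indices agree exactly on $S$ have covariance
$$\operatorname{Var}_Q\big(w_S\,\mathbb E'[\phi\mid X_S]\big)\le\|w_S\|_\infty\,\mathbb E'\phi^2.$$
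This covariance is zero for $S=\emptyset$. The fraction of such pairs is at most $\prod_{i\in S}L_i^{-1}$. By (6),
$$\operatorname{Var}_0\overline{w\phi}\le\delta\,\mathbb E'\phi^2,\qquad\delta=2^{m+1}e^{-d(\ell-s/3)} .\tag{8}$$

Now let $\mathbb E'\phi=0$ and $\mathbb E'\phi^2=1$. The event $\{\bar w\ge1/2\}$ contributes at most $2\mathbb E_0[(\overline{w\phi})^2]\le2\delta$ to $\mathbb E'[(\mathbb E'[\phi\mid A])^2]$. By Jensen's inequality, its complement contributes at most $\mathbb E'[\phi^2\mathbf 1_{\bar w<1/2}]$.

Let $\tilde w\le\bar w$ be the part of the average $\bar w$ that comes from tuples containing only decoys. It is independent of $X$. Its mean is $\prod_i(1-1/L_i)\ge3/4$ for large $d$, and the calculation giving (8) bounds its variance by $\delta$. By Chebyshev's inequality, the second contribution is at most $\mathbb P(\tilde w<1/2)\le16\delta$. The leakage is thus at most $18\delta$, which proves 3.

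*Part V: Optimality.* Let $I^*<b<a$ and suppose that 1 holds. Apply Lemma 2(i) with $h=db$ and $\gamma=1/4$. It gives $O(e^{db})$ points that contain $x^*$ with probability at least $3/4-o(1)$. This remains true under $P'$, where $x^*$ still has no atoms. By Lemma 2(ii), the conditional leakage is $\Omega(e^{-db})$, contradicting 3. ∎

**Remark 4.** Without conditioning, statement 3 says that every estimator of $\phi(X)$ has mean squared error at least $(1-e^{-da})P(\mathcal T)\operatorname{Var}(\phi\mid\mathcal T)$.

## VII. Application to Decentralized Estimation

We consider the sensor model used in [1]. Sensor $i$ observes $z_{ij}=H_i\theta+e_{ij}$ and uses the squared loss. The matrices are public, and $\sum_iH_i^TH_i$ is invertible. The noises are i.i.d., centered, of finite variance, and independent of $\theta$.

### A. Streaming measurements

Suppose that $\theta$ has a density and that each sensor receives an infinite stream. For the expected loss, $x^*=\theta$. Let $H_S$ stack the matrices $H_i$ with $i\in S$.

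**Corollary 2.** Leakage and failure probability can both be made arbitrarily small if and only if
$$\operatorname{rank}H_S+\operatorname{rank}H_{S^c}>d\quad\text{for every nonempty proper }S .$$

*Proof.* By the strong law, stream $i$ is equivalent to $H_i\theta$ together with its independent noise sequence. The marginals of $(H_S\theta,H_{S^c}\theta)$ have densities on the ranges of $H_S$ and $H_{S^c}$. The pair lies in a $d$-dimensional subspace of the product of these ranges.

If the ranks sum to more than $d$, that subspace is null for the product of the marginals. Otherwise it is the whole product space, and the joint law is absolutely continuous with respect to that product. Apply Corollary 1. ∎

### B. Finitely many measurements

Let $\theta\sim\mathcal N(0,I_d)$ and $H_i=I_d$. Each sensor has $n$ measurements with noise $\mathcal N(0,\sigma^2I_d)$, and the empirical optimum is the overall sample mean. Put $\kappa=n/\sigma^2$. Then $D_S=g(|S|)$, where
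$$g(b)=\tfrac12\log\frac{(1+\kappa)^b}{1+b\kappa}.$$
Since $g$ is convex and $g(1)=0$, we have $g(b)\le\frac{b-1}{m-1}g(m)$ on $[1,m]$. So the partition into singletons attains the minimum, and
$$I^*=\frac1{2(m-1)}\log\frac{(1+\kappa)^m}{1+m\kappa}>0 .$$
For five sensors with $n=100$ and $\sigma=1$, this is about $2.11$.

By Corollary 1(ii), every almost surely exact algorithm has leakage $1$ in this model. Allowing any fixed failure probability in $(0,1)$ lowers the optimum to $e^{-dI^*+o(d)}$. In Theorem 4, the failure and simulation errors (7) are also exponentially small, by the Chernoff bound.

## VIII. Conclusions

We have characterized the inherent privacy of exact decentralized optimization over an entire run. The least leakage is set by the dependence between the agents' data, and no choice of stepsizes, weights, or message format improves on it. For product priors, the same exponent is compatible with protection against honest-but-curious minorities.

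The constructions use a known prior and are not claimed to be computationally efficient. In particular, the lists in Theorem 4 are exponentially long in $d$. Efficient versions, and eavesdroppers with measurements of their own, remain to be studied.

## Appendix

**Lemma 3** (distributional transform [17]). Let $v$ have distribution function $\Phi$. Given $v$, let $U$ be uniform between $\Phi(v^-)$ and $\Phi(v)$. Then $U$ is uniform on $[0,1]$, and $\Phi^{-1}(U)=v$ almost surely, where $\Phi^{-1}(y)=\inf\{z:\Phi(z)\ge y\}$.

**Lemma 4** ([18, Sec. 4.3]). Let $P,Q$ be probability measures on the $\sigma$-field generated by increasing finite $\sigma$-fields, on each of which $P\ll Q$. The densities on these fields converge $P$-almost surely to $dP/dQ$, taken as $+\infty$ on the singular part of $P$.

**Lemma 5** ([19], [20]). Let $q<m/2$ and let the graph be $(q+1)$-vertex-connected. Any function with finite inputs and a separate output for each agent can be computed exactly, using private coins and messages between neighbors, with the following property. Given all inputs, the law of the view of any $q$ or fewer honest-but-curious agents depends only on their own inputs and outputs.

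For the complete graph, Lemma 5 is the theorem of [19]. On other graphs, each message is split into additive shares sent along $q+1$ internally disjoint paths [20]. The lemma gives no protection against the eavesdropper, and Theorem 4 uses none.
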